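\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\eli}{ess\,lim\,inf}
\DeclareMathOperator*{\els}{ess\,lim\,sup}

\title{Second-Order Optimality Conditions for Multi-Objective Control Problems on Riemannian Manifolds with Free Terminal Time and Measurable Time Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\begin{small}
{\bf Abstract}\quad
We study multi-objective optimal control problems on Riemannian manifolds with endpoint constraints and free terminal time. The dynamics are $C^2$ in the state and the control, with bounds uniform in the control, but only measurable in time. The control set is an arbitrary subset of $\R^m$. For each singular direction that admits an integrable second-order tangent, we prove a second-order necessary condition for weak Pareto optimality. It contains an explicit terminal term, and it is expressed by a sequence of approximate multipliers whose cluster points satisfy the maximum principle. A single multiplier suffices if the terminal variation converges at a linear rate, or if the approximate multipliers form a half-line. An example shows that the linear rate cannot be relaxed. For interior controls in a convex set, under quadratic growth of the Hamiltonian, the strict form of the condition is sufficient. As an application, we find the optimality threshold in a navigation problem on the sphere with a measurable wind.
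\\[3mm]
{\bf Keywords}\quad multi-objective optimal control, Riemannian manifold, free terminal time, measurable time dependence, second-order optimality condition
\\[3mm]
{\bf MSC (2020)}\quad 49K15, 49K30, 90C29
\end{small}
\end{quote}

\section{Introduction}

Throughout, $(M,g)$ is a connected $n$-dimensional Riemannian manifold, with Levi-Civita connection $\nabla$ and distance $\rho$. It need not be complete or simply connected. Fix integers $r,m\ge1$ and $j,k\ge0$, and put $q=r+j+k$. We are given a nonempty set $U\subseteq\R^m$, a map $f:[0,\infty)\times M\times\R^m\to TM$ with $f(t,x,u)\in T_xM$, and a map
\[
\Phi=(\phi_{0_1},\dots,\phi_{0_r},\phi_1,\dots,\phi_j,\psi^\top)^\top:M\times M\to\R^q .
\]
A \emph{process} $(u(\cdot),x(\cdot),T)$ consists of a time $T>0$, a measurable $u:[0,T]\to U$ and an absolutely continuous solution of
\begin{equation}\label{state}
\dot x(t)=f(t,x(t),u(t)),\quad a.e.\ t\in[0,T].
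\end{equation}
We consider two problems.
\begin{description}
\item[$(MP)_r$] Minimize $(\phi_{0_1},\dots,\phi_{0_r})(x(0),x(T))$ over the processes satisfying
\begin{equation}\label{ends}
\phi_i(x(0),x(T))\le0,\ \ i=1,\dots,j,\qquad\psi(x(0),x(T))=0 .
\end{equation}
\item[$(MP)_{r,\bar T}$] The same problem with $T$ equal to a prescribed time $\bar T$.
\end{description}

\begin{definition}
A process is admissible if it meets the constraints of the problem considered. An admissible process $(\bar u,\bar x,\bar T)$ is a local weak Pareto optimal solution if, for some $\e_0>0$, no admissible process with
\[
|T-\bar T|+\max_{t\le T\wedge\bar T}\rho(x(t),\bar x(t))+\int_0^{T\wedge\bar T}\min\{1,|u(t)-\bar u(t)|\}\,dt<\e_0
\]
makes all $r$ objectives strictly smaller. Here $T\wedge\bar T=\min\{T,\bar T\}$.
\end{definition}

The work closest to ours is that of Deng \cite{D}, which builds on \cite{CDZ,D0,DZ}. For closed convex $U$, \cite[Theorem 2.2]{D} gives a second-order necessary condition for $(MP)_{r,\bar T}$ with $f$ measurable in $t$. Its counterpart for $(MP)_r$, \cite[Theorem 2.4]{D}, requires $f$ to be $C^2$ in $t$, because the proof turns time into a state variable. Smoothness in time is also assumed in the single-objective free-time theories of Osmolovskii and Maurer \cite{OM} and of Agrachev and Motta \cite{AM}. On a fixed interval in Euclidean space, multi-objective problems are treated in \cite{KTY}, and second-order conditions with general control sets and multipliers satisfying the maximum principle are obtained in \cite{FO,I}.

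At first order, smoothness in time is known to be unnecessary. Clarke, Loewen and Vinter \cite{CLV} treated free-time problems with measurable data by replacing the terminal value of the Hamiltonian with its essential values; refinements are given in \cite{BRB,BV}. We know of no second-order condition in that setting which takes variations of the terminal time into account. This paper provides one. Under the regularity assumption $(A)$ below, our results are as follows.
\begin{itemize}
\item Theorem \ref{main} is a second-order necessary condition for $(MP)_r$, with $f$ measurable in $t$, with arbitrary $U$, and with no constraint qualification. As in \cite{D}, the direction must admit a second-order tangent to $U$. The theorem contains \cite[Theorem 2.2]{D} as the case in which the terminal time is not varied.
\item Theorem \ref{main} uses a sequence of approximate multipliers. Theorem \ref{one} reduces it to a single multiplier when the terminal variation converges at a linear rate, or when the approximate multipliers form a half-line. Example \ref{ex1} shows that this reduction can fail when $f$ is H\"older continuous in $t$ near $\bar T$, with any given exponent less than one.
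\item Theorem \ref{suff} shows that the strict form of the condition is sufficient when $U$ is convex, the control is interior, and the Hamiltonian has a quadratic maximum.
\end{itemize}

The main difficulty is that moving the terminal time by $\e$ displaces the endpoint by a vector with no Taylor expansion in $\e$. Along a singular direction the constraints are therefore violated by $o(\e)$, which may be much larger than $\e^2$. Repairing this violation can have a cost that is visible at second order. We make the repairs on a scale between $\e^2$ and $\e$, and keep track of their cost in the dual variable.

Section \ref{s2} contains the results and two examples, and Section \ref{s3} the proofs. Section \ref{s4} records the form of the state equation in coordinates along $\bar x(\cdot)$.

\section{Main results}\label{s2}

\subsection{Notations and assumptions}

Our standing assumption is the following.
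\begin{description}
\item[$(A)$] The map $\Phi$ is $C^2$. The map $f$ is measurable in $t$ and $C^2$ in $(x,u)$. For each compact $\mathcal C\subset[0,\infty)\times M$, the maps $f$, $\nabla_xf$, $\nabla_x^2f$, $\nabla_uf$, $\nabla_u\nabla_xf$ and $\nabla_u^2f$ are bounded on $\mathcal C\times U$.
\end{description}
Here $\nabla_x$ is the covariant differential. After $f$ is changed on a null set of times, $(A)$ follows from the fixed-time hypotheses $(A1)$ and $(A2)$ of \cite{D}. Neither $(A)$ nor the problems depend on $g$, so any convenient metric may be used.

We put $R(X,Y)=\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]}$ and $R(X,Y,Z,W)=\langle R(X,Y)Z,W\rangle$. The vector dual to a covector $p$ is $\tilde p$. As in \cite{AF}, $v\in T^\flat_U(u)$ means that $\dist(u+sv,U)=o(s)$, and $\sigma\in T_U^{\flat(2)}(u,v)$ means that $\dist(u+sv+s^2\sigma,U)=o(s^2)$, as $s\to0^+$. The Lebesgue measure of $E$ is $|E|$, and $1_E$ is its indicator.

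Fix an admissible process $(\bar u,\bar x,\bar T)$. Write $f[t]=f(t,\bar x(t),\bar u(t))$, and similarly for derivatives. Let $\bar\Phi=\Phi(\bar x(0),\bar x(\bar T))$. Derivatives of endpoint functions are taken at $(\bar x(0),\bar x(\bar T))$, and the subscripts $1,2$ refer to the two arguments. Let $I_A$ consist of $0_1,\dots,0_r$ and the indices of the active inequalities in (\ref{ends}). Set
\[
C=\{z\in\R^q\mid z_i\le0\ (i\in I_A),\ z_\psi=0\},\qquad C^*=\{\ell\in\R^q\mid\ell^\top z\ge0\ \ \forall z\in C\}.
\]
Thus $\ell\in C^*$ means that $\ell_i\le0$ for $i\in I_A$ and $\ell_i=0$ for the inactive inequalities.

For $\ell\in\R^q$, let $\mathcal L_\ell=\ell^\top\Phi$ and
\[
D^2\mathcal L_\ell[Y_0,Y_1]=\frac{d^2}{ds^2}\Big|_{s=0}\mathcal L_\ell\big(\exp_{\bar x(0)}sY_0,\ \exp_{\bar x(\bar T)}sY_1\big).
\]
The Hamiltonian is $H(t,x,p,u)=p(f(t,x,u))$. Its derivatives in $x$ and $u$ are obtained by applying $p$ to those of $f$. We abbreviate $(t,\bar x(t),p^\ell(t),\bar u(t))$ to $\{t;\ell\}$, where $p^\ell$ solves
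\begin{equation}\label{adj}
\nabla_{\dot{\bar x}(t)}p^\ell=-\nabla_xH\{t;\ell\}\quad a.e.\ t\in[0,\bar T],\qquad p^\ell(\bar T)=d_2\mathcal L_\ell .
\end{equation}
Note that $p^\ell$ is linear in $\ell$. We also set
\begin{align*}
\Delta H^\ell(t,u)&=H(t,\bar x(t),p^\ell(t),u)-H\{t;\ell\},& e^\ell(t)&=\sup_{u\in U}\Delta H^\ell(t,u)\ge0,\\
\hat H^\ell(t,u)&=H(t,\bar x(\bar T),p^\ell(\bar T),u),& \hat h^\ell(t)&=\sup_{u\in U}\hat H^\ell(t,u),
\end{align*}
and $\nabla_x\hat H^\ell(t,u)=\nabla_xH(t,\bar x(\bar T),p^\ell(\bar T),u)$. The suprema may be taken over a countable dense subset of $U$, so they are measurable. All approximate measurable selections below are made from such a subset.

\begin{definition}
A Pontryagin multiplier is a vector $\ell\in C^*\setminus\{0\}$ such that $p^\ell(0)=-d_1\mathcal L_\ell$ and $e^\ell=0$ a.e.\ on $[0,\bar T]$.
\end{definition}

\subsection{Necessary conditions for problems $(MP)_r$ and $(MP)_{r,\bar T}$}

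Since $f$ may behave differently on different time scales near $\bar T$, we vary the terminal time along sequences. Integrals starting at $\bar T$ are oriented.

\begin{definition}
A terminal variation is a sequence $(\e_\nu,T_\nu,\omega_\nu)$ with $\e_\nu\to0^+$ and $(T_\nu-\bar T)/\e_\nu\to\tau\in\R$, of one of two kinds:
\begin{itemize}
\item forward: $T_\nu\ge\bar T$ for all $\nu$, and $\omega_\nu:[\bar T,T_\nu]\to U$ is measurable;
\item backward: $0<T_\nu\le\bar T$ for all $\nu$, and $\omega_\nu=\bar u$ on $[T_\nu,\bar T]$.
\end{itemize}
We require that $Z=\lim_\nu Z_\nu(T_\nu)$ exists, where
\[
Z_\nu(t)=\frac1{\e_\nu}\int_{\bar T}^tf(s,\bar x(\bar T),\omega_\nu(s))\,ds\in T_{\bar x(\bar T)}M .
\]
The variation is trivial if $T_\nu\equiv\bar T$; it may then be assigned either kind.
\end{definition}

The vectors $Z_\nu(T_\nu)$ are bounded, so the limit $Z$ always exists along a subsequence. According to the kind of the variation, put
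\begin{align*}
h_*(\ell)&=\eli_{t\downarrow\bar T}\hat h^\ell(t),& h^*(\ell)&=\els_{t\to\bar T}\hat h^\ell(t)&&\text{(forward)},\\
h_*(\ell)&=\eli_{t\to\bar T}\hat h^\ell(t),& h^*(\ell)&=\els_{t\uparrow\bar T}\hat h^\ell(t)&&\text{(backward)}.
\end{align*}
Both functions are Lipschitz in $\ell$, and $h_*\le h^*$. The transversality condition in time is
\begin{equation}\label{tc}
h_*(\ell)\le0\le h^*(\ell).
\end{equation}
It is an essential-value condition of the type used in \cite{BV,CLV}. It reduces to $\hat h^\ell(\bar T)=0$ when $\hat h^\ell$ is continuous at $\bar T$.

\begin{definition}
A direction consists of a terminal variation, a function $v\in L^2(0,\bar T;\R^m)$ and a vector field $X$ along $\bar x$ with
\begin{equation}\label{lin}
\nabla_{\dot{\bar x}(t)}X=\nabla_xf[t]X(t)+\nabla_uf[t]v(t),\quad a.e.\ t\in[0,\bar T].
\end{equation}
It is singular if $v(t)\in T_U^\flat(\bar u(t))$ a.e.\ and the vector
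\begin{equation}\label{cvec}
c=\nabla_1\Phi(X(0))+\nabla_2\Phi(X(\bar T)+Z)
\end{equation}
belongs to $C$.
\end{definition}

Let $G=\{t\in[0,\bar T]\mid\bar u(t)\in\operatorname{int}U\}$. For a singular direction, set
\[
\mathcal S=\{\sigma\in L^1(0,\bar T;\R^m)\mid\sigma(t)\in T_U^{\flat(2)}(\bar u(t),v(t))\ a.e.\},
\]
and let $\K$ be the set of $\ell\in C^*$ such that
\begin{equation}\label{K}
\begin{gathered}
\ell^\top c=0,\qquad p^\ell(0)=-d_1\mathcal L_\ell,\\
\nabla_uH\{t;\ell\}(v(t))=0\ \ a.e.\text{ on }[0,\bar T],\qquad\nabla_uH\{t;\ell\}=0\ \ a.e.\text{ on }G .
\end{gathered}
\end{equation}
These conditions are linear in $\ell$, so $\K$ is a polyhedral cone. Its elements serve as approximate multipliers: they need not satisfy the maximum condition $e^\ell=0$. The first condition in (\ref{K}) says that $\ell_i=0$ whenever $c_i<0$.

For any direction, define
\begin{align}
Q^0_\ell={}&\int_0^{\bar T}\Big(\nabla_x^2H\{t;\ell\}(X,X)+2\nabla_u\nabla_xH\{t;\ell\}(X,v)-R(\tilde p^\ell,X,f[t],X)\Big)dt\nonumber\\
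&+D^2\mathcal L_\ell[X(0),X(\bar T)+Z],\nonumber\\
Q_\ell(\sigma)={}&Q_\ell^0+\int_0^{\bar T}\Big(2\nabla_uH\{t;\ell\}(\sigma)+\nabla_u^2H\{t;\ell\}(v,v)\Big)dt,\nonumber\\
\Theta_\nu(\ell)={}&\frac2{\e_\nu^2}\int_{\bar T}^{T_\nu}\Big(\hat H^\ell(t,\omega_\nu(t))+\e_\nu\nabla_x\hat H^\ell(t,\omega_\nu(t))\big(X(\bar T)+Z_\nu(t)\big)\Big)dt.\label{Theta}
\end{align}
When $Z=0$, $Q_\ell(\sigma)$ is the expression in \cite[Theorem 2.2]{D}. The terminal term $\Theta_\nu$ involves no time derivative of $f$. Finally, given numbers $\delta_\nu\ge0$, put
\[
\mathcal D_\nu(\ell)=\frac2{\e_\nu^2}\sup\Big\{\int_Ee^\ell(t)\,dt\ \Big|\ E\subset[0,\bar T-\sqrt{\e_\nu}\,],\ |E|\le\delta_\nu\Big\}.
\]
This nonnegative term penalizes failure of the maximum condition, and it vanishes at Pontryagin multipliers.

\begin{theorem}\label{main}
Assume $(A)$, and let $(\bar u,\bar x,\bar T)$ be a local weak Pareto optimal solution of $(MP)_r$. Take a singular direction with $\mathcal S\ne\emptyset$, and numbers $0\le\delta_\nu=o(\e_\nu)$. Then there are unit vectors $\ell_\nu\in\K$ such that every cluster point of $(\ell_\nu)$ is a Pontryagin multiplier satisfying (\ref{tc}), and
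\begin{equation}\label{soc}
\limsup_{\nu\to\infty}\big\{Q_{\ell_\nu}(\sigma)+\Theta_\nu(\ell_\nu)+\mathcal D_\nu(\ell_\nu)\big\}\le0,\qquad\forall\,\sigma\in\mathcal S .
\end{equation}
The same holds for $(MP)_{r,\bar T}$, with trivial terminal variations and without (\ref{tc}).
\end{theorem}

In two situations the sequence $(\ell_\nu)$ can be replaced by one multiplier.

\begin{theorem}\label{one}
Let the hypotheses of Theorem \ref{main} hold for $(MP)_r$.

(i) Suppose that $\inf_\nu\Theta_\nu(\ell')>-\infty$ for each $\ell'\in\K$. This is the case if
\begin{equation}\label{rate}
|Z_\nu(T_\nu)-Z|=O(\e_\nu).
\end{equation}
Then some Pontryagin multiplier $\ell\in\K$ satisfies (\ref{tc}) and
\begin{equation}\label{soc1}
Q_\ell(\sigma)+\liminf_{\nu\to\infty}\Theta_\nu(\ell)\le0,\qquad\forall\,\sigma\in\mathcal S .
\end{equation}

(ii) Suppose instead that $\K$ is a half-line. Then its generator $\ell$ is a Pontryagin multiplier satisfying (\ref{tc}), and (\ref{soc1}) holds with $\limsup$ in place of $\liminf$.
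\end{theorem}

\begin{rem}
For $(MP)_{r,\bar T}$ we have $Z=0$ and $\Theta_\nu=0$. Any cluster point $\ell$ in Theorem \ref{main} then satisfies $Q_\ell(\sigma)\le0$ on $\mathcal S$, and the maximum condition gives $\nabla_uH\{t;\ell\}\le0$ on $T^\flat_U(\bar u(t))$. This is the conclusion of \cite[Theorem 2.2]{D}. It is obtained with a Pontryagin multiplier, without convexity or closedness of $U$, and without the hypothesis that $s^{-2}\dist(\bar u+sv,U)$ has an $L^2$ majorant. The free-time result of \cite{D} is deduced there from the fixed-time one by a change of time, and that deduction remains available when $f$ is smooth in $t$.
\end{rem}

\begin{rem}
Suppose that, for some $\omega\in U$ and as $s\downarrow0$,
\[
f(\bar T+s,\bar x(\bar T),\omega)=f^++sf_t^++o(s),\qquad\nabla_xf(\bar T+s,\bar x(\bar T),\omega)=A^++o(1).
\]
Take $T_\nu=\bar T+\tau\e_\nu$ with $\tau>0$, and $\omega_\nu\equiv\omega$. Then $Z=\tau f^+$ and (\ref{rate}) holds. For $\ell\in\K$ we have $p^\ell(\bar T)(Z)=0$ by (\ref{K2}) below, and hence
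\[
\Theta_\nu(\ell)\to p^\ell(\bar T)\big(\tau^2f_t^++\tau^2A^+f^++2\tau A^+X(\bar T)\big).
\]
Terms of this form are familiar from the smooth theory \cite{OM}. Here they require only a one-sided expansion at the single instant $\bar T$, where $f$ may jump.
\end{rem}

\subsection{Sufficient conditions for problem $(MP)_r$}

Let $\K_0$ be the cone of $\ell\in C^*$ with $p^\ell(0)=-d_1\mathcal L_\ell$ and $\nabla_uH\{t;\ell\}=0$ a.e.

\begin{theorem}\label{suff}
Assume $(A)$. Let $U$ be convex, and let $(\bar u,\bar x,\bar T)$ be admissible with $\bar u(t)\in\operatorname{int}U$ a.e. Suppose that $\K_0\ne\{0\}$ and that, for some $\alpha>0$ and every unit vector $\ell\in\K_0$,
\begin{equation}\label{leg}
\Delta H^\ell(t,u)\le-\alpha|u-\bar u(t)|^2,\qquad\forall\,u\in U,\ \ a.e.\ t\in[0,\bar T].
\end{equation}
For a singular direction, put
\[
\Omega=\limsup_{\nu\to\infty}\ \min_{\ell\in\K_0,\,|\ell|=1}\big\{Q_\ell(0)+\Theta_\nu(\ell)\big\}.
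\]

(i) If the process is a local weak Pareto optimal solution of $(MP)_r$, then $\Omega\le0$ for every singular direction.

(ii) If $\Omega<0$ for every singular direction with $(X(0),v,\tau)\ne0$, then there is $\beta>0$ such that
\begin{multline}\label{growth}
\max_{1\le i\le r}\big(\phi_{0_i}(x(0),x(T))-\phi_{0_i}(\bar x(0),\bar x(\bar T))\big)\\
\ge\beta\Big(\rho(x(0),\bar x(0))^2+|T-\bar T|^2+\int_0^{T\wedge\bar T}|u-\bar u|^2dt\Big)
\end{multline}
for all admissible processes with $|T-\bar T|+\max_{t\le T\wedge\bar T}\rho(x(t),\bar x(t))\le\beta$.
\end{theorem}

\subsection{Examples}

The first example shows that (\ref{rate}) is sharp and that the term $\mathcal D_\nu$ can be decisive.

\begin{example}\label{ex1}
Let $\mu:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\mu(0)=0$ and $\mu(s)/s\to\infty$ as $s\downarrow0$. Put $\bar\mu(s)=\int_0^s\mu$, and define $b$ by $b(\bar\mu(s))=s/\mu(s)$ and $b(0)=0$. For $\beta>0$, minimize $x_1(T)$ subject to
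\begin{gather*}
\dot x_1=\beta b(t)u-(t-1)^+,\qquad\dot x_2=u-\mu((t-1)^+),\\
u\in[0,1],\qquad x(0)=0,\qquad x_2(T)=0 .
\end{gather*}
If $\beta\ge1$, the process $(\bar u,\bar x,\bar T)=(0,0,1)$ is optimal. Nevertheless, there is a singular direction with $|Z_\nu(T_\nu)-Z|=O(\mu(\e_\nu))$ for which no Pontryagin multiplier satisfies (\ref{soc1}). If $\beta<1$, the process is excluded by Theorem \ref{main}.
\end{example}

{\it Solution of Example \ref{ex1}.} The function $b$ is continuous and nondecreasing, and $\int_0^{\bar\mu(s)}b=s^2/2$. It is locally Lipschitz on $(0,\infty)$, so near $t=1$ a multiple of $\mu$ is a modulus of continuity of $f$ in $t$.

If $T\le1$, then $x_1(T)\ge0$. If $T=1+s>1$, admissibility gives $\int_0^Tu=\bar\mu(s)$. Since $b$ is nondecreasing, $x_1(T)\ge(\beta-1)s^2/2$. This proves optimality for $\beta\ge1$.

Take $v=0$, $X=0$, $\sigma=0$, $T_\nu=1+\e_\nu$ and $\omega_\nu=0$. Then $Z=0$, with the stated rate, and the direction is singular. The elements of $\K$ correspond to the constant covectors $p=(p_1,p_2)$ with $p_1\le0$. The maximum condition reads $\beta p_1b(t)+p_2\le0$, that is, $p_2\le0$. Moreover,
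\[
Q_\ell(0)=0,\qquad\Theta_\nu(\ell)=-p_1-2p_2\,\bar\mu(\e_\nu)/\e_\nu^2,\qquad\bar\mu(\e_\nu)/\e_\nu^2\to\infty .
\]
Hence $\liminf\Theta_\nu(\ell)>0$ for every Pontryagin multiplier.

Now take $\delta_\nu=\bar\mu(\e_\nu)=o(\e_\nu)$. Using $E=[0,\delta_\nu]$ and $e^\ell\ge\beta p_1b+p_2$, we get, for large $\nu$,
\[
\Theta_\nu(\ell)+\mathcal D_\nu(\ell)\ge(1-\beta)|p_1|,\qquad\ell\in\K .
\]
If $\beta<1$, (\ref{soc}) would force each cluster point of $(\ell_\nu)$ to have $p_1=0$, and hence $p_2<0$. But then $\Theta_\nu(\ell_\nu)\to+\infty$, contrary to (\ref{soc}). $\Box$

\medskip

In the second example, $x_1$ and $x_2$ are latitude and longitude on the unit sphere, $a$ is a cross-wind, and $x_3$ accumulates time and energy.

\begin{example}\label{ex2}
Let $\Lambda\in(\pi/2,\pi)$, and let $a$ be bounded and measurable with $a=0$ on $[0,\Lambda]$. On $M=(-\pi/2,\pi/2)\times\R^2$, minimize $\big(x_3(T)+x_1(T),\,x_3(T)-x_1(T)\big)$ subject to
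\begin{gather*}
\dot x_1=u_1+a(t),\qquad\dot x_2=\frac{u_2}{\cos x_1},\qquad\dot x_3=\frac{1+|u|^2}2,\\
|u|\le2,\qquad x(0)=0,\qquad x_2(T)=\Lambda .
\end{gather*}
Put $\gamma=\limsup_{s\downarrow0}\big|\frac1s\int_\Lambda^{\Lambda+s}a\big|$. The process $\bar u=(0,1)$, $\bar x(t)=(0,t,t)$, $\bar T=\Lambda$ is a local weak Pareto optimal solution if $\gamma^2<|\tan\Lambda|/\Lambda$. It is not one if $\gamma^2>|\tan\Lambda|/\Lambda$.
\end{example}

{\it Solution of Example \ref{ex2}.} We use the flat metric. The cone $\K_0$ is the half-line generated by the vector $\ell$ with $p^\ell=(0,1,-1)$. For this $\ell$ we have $\Delta H^\ell=\hat H^\ell=-\frac12|u-(0,1)|^2$, so (\ref{leg}) holds. Also $\nabla_x\hat H^\ell=0$. For a singular direction,
\[
X(0)=0,\qquad\dot X=(v_1,v_2,v_2),\qquad Q_\ell(0)=\int_0^\Lambda(X_1^2-|v|^2)\,dt,\qquad\Theta_\nu(\ell)\le0 .
\]
Since $p^\ell(\bar T)(Z)=\ell^\top c\ge0$, we have $\e_\nu^{-1}\int_\Lambda^{T_\nu}|\omega_\nu-(0,1)|^2dt\to0$. Therefore $Z=(\zeta,\tau,\tau)$ with $|\zeta|\le\gamma|\tau|$. The condition $c\in C$ then means that $X_2(\Lambda)=-\tau$ and $X_1(\Lambda)=-\zeta$. As $\Lambda<\pi$, the inequalities of Wirtinger and Cauchy--Schwarz give
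\[
Q_\ell(0)\le\zeta^2|\cot\Lambda|-\tau^2/\Lambda,
\]
with equality exactly for $X_1=-\zeta\sin t/\sin\Lambda$ and $X_2=-\tau t/\Lambda$.

If $\gamma^2<|\tan\Lambda|/\Lambda$, then $Q_\ell(0)<0$ unless $(v,\tau)=0$, and Theorem \ref{suff}(ii) applies. Under the opposite strict inequality, choose $\e_\nu$ realizing $\gamma$, $T_\nu=\Lambda+\e_\nu$, $\omega_\nu=(0,1)$ and the above $X$. Then $\Theta_\nu(\ell)=0$ and $Q_\ell(0)>0$, so Theorem \ref{suff}(i) excludes optimality. $\Box$

\begin{rem}
In Example \ref{ex2} the maximum principle holds with $\hat h^\ell\equiv0$, and the fixed-time second variation is negative on nonzero singular directions, whatever $a$ is. Neither test can therefore detect the threshold. If $\gamma>0$, then $a$ is discontinuous at $\bar T$, so \cite[Theorem 2.4]{D} does not apply. For $a(\Lambda+s)=A\sin(\ln s)$, which has no right limit at $\bar T$, one finds $\gamma=|A|/\sqrt2$.
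\end{rem}

\section{Proofs of the main results}\label{s3}

We identify $T_{\bar x(t)}M$ with $\R^n$ by a parallel orthonormal frame along $\bar x$. Besides the theorems of Brouwer and Egorov, we use two classical facts.

The first is Hoffman's bound \cite{Ho}: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the residual.

The second follows from Lyapunov's convexity theorem by repeated bisection. Given finitely many integrable functions $g_i$ on $[0,\bar T]$, there are increasing measurable sets $(A_s)_{0\le s\le1}$, with $A_0=\emptyset$ and $A_1=[0,\bar T]$, such that
\begin{equation}\label{lyap}
|A_s|=s\bar T,\qquad\int_{A_s}g_i\,dt=s\int_0^{\bar T}g_i\,dt .
\end{equation}
The use of such sets together with Brouwer's theorem goes back to Halkin \cite{Ha}.

\subsection{Two lemmas}

\begin{lem}\label{exp}
Assume $(A)$ and fix a direction, not necessarily singular. Let $V_\nu\in T_{\bar x(0)}M$ satisfy $V_\nu/\e_\nu\to X(0)$. Let $u_\nu:[0,\max\{\bar T,T_\nu\}]\to U$ be measurable and equal to $\omega_\nu$ between $\bar T$ and $T_\nu$. Suppose that $u_\nu\to\bar u$ in measure on $[0,\bar T]$ and that, weakly in $L^1(0,\bar T)$,
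\begin{equation}\label{weak}
\begin{aligned}
b_\nu&:=\e_\nu^{-1}\big(f(t,\bar x,u_\nu)-f[t]\big)\rightharpoonup\nabla_uf[t]v,\\
B_\nu&:=\e_\nu^{-1}\big(\nabla_xf(t,\bar x,u_\nu)-\nabla_xf[t]\big)\rightharpoonup\nabla_u\nabla_xf[t](\cdot,v).
\end{aligned}
\end{equation}
Then, for large $\nu$, the solution $x_\nu$ of (\ref{state}) with control $u_\nu$ and $x_\nu(0)=\exp_{\bar x(0)}V_\nu$ exists. The vector $z_\nu=\Phi(x_\nu(0),x_\nu(T_\nu))-\bar\Phi$ satisfies $z_\nu/\e_\nu\to c$ and, uniformly for $|\ell|\le1$,
\begin{equation}\label{expand}
\ell^\top z_\nu=\big(p^\ell(0)+d_1\mathcal L_\ell\big)(V_\nu)+\int_0^{\bar T}\Delta H^\ell(t,u_\nu)\,dt+\frac{\e_\nu^2}2\big(Q_\ell^0+\Theta_\nu(\ell)+o(1)\big).
\end{equation}
\end{lem}

{\it Proof.} On $[0,\bar T]$ write $x_\nu(t)=\exp_{\bar x(t)}y_\nu(t)$. Then $\dot y_\nu=F(t,y_\nu,u_\nu)$, with $F$ as in Proposition \ref{fermi}. The sequences in (\ref{weak}) are bounded in $L^1$. By Gronwall's inequality, $y_\nu$ exists for large $\nu$, and $Y_\nu=y_\nu/\e_\nu$ is uniformly bounded. Since $F_{yy}$ is bounded and continuous in $(y,u)$, Taylor's formula and dominated convergence give
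\begin{equation}\label{ty}
\dot y_\nu=\nabla_xf[t]y_\nu+\e_\nu b_\nu+\e_\nu^2B_\nu Y_\nu+\frac{\e_\nu^2}2F_{yy}(t,0,\bar u)(Y_\nu,Y_\nu)+o(\e_\nu^2)\quad\text{in }L^1 .
\end{equation}
Weak convergence in $L^1$ implies uniform convergence of primitives. Dividing (\ref{ty}) by $\e_\nu$ and comparing with (\ref{lin}), we obtain $Y_\nu\to X$ uniformly. Now apply $p^\ell$ to (\ref{ty}) and integrate. By (\ref{adj}), (\ref{weak}) and (\ref{F2}),
\begin{multline}\label{p1}
p^\ell(\bar T)(y_\nu(\bar T))=p^\ell(0)(V_\nu)+\int_0^{\bar T}\Delta H^\ell(t,u_\nu)\,dt\\
+\frac{\e_\nu^2}2\big(Q^0_\ell-D^2\mathcal L_\ell[X(0),X(\bar T)+Z]+o(1)\big).
\end{multline}

Between $\bar T$ and $T_\nu$, use the normal coordinates $\xi_\nu(t)=\exp_{\bar x(\bar T)}^{-1}x_\nu(t)$. We have $\xi_\nu(\bar T)=y_\nu(\bar T)$. As $f$ is bounded, $\xi_\nu$ exists on this interval and is $O(\e_\nu)$. The Christoffel symbols vanish at the origin, so
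\[
\dot\xi_\nu=f(t,\bar x(\bar T),\omega_\nu)+\nabla_xf(t,\bar x(\bar T),\omega_\nu)\xi_\nu+O(\e_\nu^2).
\]
The interval has length $O(\e_\nu)$. A first integration gives $\xi_\nu(t)=\e_\nu(X(\bar T)+Z_\nu(t))+o(\e_\nu)$, uniformly in $t$. Inserting this into the right-hand side and integrating again, we get
\begin{equation}\label{p2}
p^\ell(\bar T)\big(\xi_\nu(T_\nu)-y_\nu(\bar T)\big)=\frac{\e_\nu^2}2\big(\Theta_\nu(\ell)+o(1)\big).
\end{equation}
Finally, $\xi_\nu(T_\nu)/\e_\nu\to X(\bar T)+Z$. Taylor's formula for $\Phi$ therefore gives $z_\nu/\e_\nu\to c$ and
\[
\ell^\top z_\nu=d_1\mathcal L_\ell(V_\nu)+p^\ell(\bar T)(\xi_\nu(T_\nu))+\frac{\e_\nu^2}2\big(D^2\mathcal L_\ell[X(0),X(\bar T)+Z]+o(1)\big).
\]
Together with (\ref{p1}) and (\ref{p2}), this is (\ref{expand}). The remainder is linear in $\ell$, hence uniform for $|\ell|\le1$. $\Box$

\medskip

Let $\mathbb B=\{\ell\in C^*\mid|\ell|\le1\}$. Let $\mathbf e\in\R^q$ have its first $r$ entries equal to $1$ and the others equal to $0$.

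\begin{lem}\label{fix}
Let $z:\mathbb B\to\R^q$ be continuous, with $z(\ell)+s\mathbf e\notin C$ for all $\ell\in\mathbb B$ and $s>0$. Then $\ell^\top z(\ell)\le0$ for some unit vector $\ell\in\mathbb B$.
\end{lem}

{\it Proof.} Let $\pi$ be the nearest-point projection onto $C$. For each $y\in\R^q$ we have $\pi y-y\in C^*$ and $(\pi y-y)^\top y=-|\pi y-y|^2$. Put $z_s=z+s\mathbf e$. The map $\ell\mapsto(\pi z_s(\ell)-z_s(\ell))/|\pi z_s(\ell)-z_s(\ell)|$ sends $\mathbb B$ continuously into itself. By Brouwer's theorem it has a fixed point $\ell_s$. Then $|\ell_s|=1$ and $\ell_s^\top z_s(\ell_s)<0$. Any cluster point of $\ell_s$ as $s\downarrow0$ has the required property. $\Box$

\subsection{Proof of Theorem \ref{main}}

{\it Step 1. Reductions.} Let $\mathcal W$ be the space of pairs $(W,w)\in T_{\bar x(0)}M\times L^2(0,\bar T;\R^m)$ with $w(t)\in\R v(t)$ for a.e.\ $t\notin G$. For such a pair, let $Y$ solve (\ref{lin}) with $w$ in place of $v$ and $Y(0)=W$. Put $\mathbf L(W,w)=\nabla_1\Phi(W)+\nabla_2\Phi(Y(\bar T))$. By (\ref{adj}),
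\begin{equation}\label{dual}
\ell^\top\mathbf L(W,w)=\big(p^\ell(0)+d_1\mathcal L_\ell\big)(W)+\int_0^{\bar T}\nabla_uH\{t;\ell\}(w)\,dt .
\end{equation}
Let $\mathcal N=\mathbf L\mathcal W\subset\R^q$, and let $\Pi$ be the orthogonal projection onto $\mathcal N$. By (\ref{dual}), the last three conditions in (\ref{K}) together mean that $\Pi\ell=0$. Moreover, $(X(0),v)\in\mathcal W$ and
\begin{equation}\label{lc}
\ell^\top c=\ell^\top\mathbf L(X(0),v)+p^\ell(\bar T)(Z).
\end{equation}
Therefore
\begin{equation}\label{K2}
\K=\{\ell\in C^*\mid\ell^\top c=0,\ \Pi\ell=0\},\qquad p^\ell(\bar T)(Z)=0\ \text{ for }\ell\in\K .
\end{equation}

Put $\lambda_\nu=\e_\nu|Z_\nu(T_\nu)-Z|+\e_\nu^2$, so that $\lambda_\nu=o(\e_\nu)$. From (\ref{Theta}),
\begin{equation}\label{Th2}
\Big|\frac{\e_\nu^2}2\Theta_\nu(\ell)-\e_\nu p^\ell(\bar T)(Z)\Big|\le O(\lambda_\nu)|\ell|,\qquad\ell\in\R^q .
\end{equation}
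Increasing $\delta_\nu$ strengthens (\ref{soc}), so we may assume $\delta_\nu\ge\sqrt{\lambda_\nu\e_\nu}$. With $\kappa_\nu=\sqrt{\delta_\nu/\e_\nu}$, the scales are then ordered as follows:
\begin{equation}\label{scales}
\e_\nu^2\le\lambda_\nu=o(\delta_\nu),\qquad\delta_\nu=o(\e_\nu\kappa_\nu),\qquad\kappa_\nu\to0 .
\end{equation}

Fix $\eta>0$ and $\sigma_1,\dots,\sigma_l\in\mathcal S$. We shall find, for every large $\nu$, a unit vector $\ell_\nu\in\K$ with
\begin{gather}
\max_{i\le l}Q_{\ell_\nu}(\sigma_i)+\Theta_\nu(\ell_\nu)+\mathcal D_\nu(\ell_\nu)\le2\eta,\label{goal1}\\
\int_0^{\bar T}e^{\ell_\nu}dt\le\eta,\qquad h_*(\ell_\nu)\le4\eta,\qquad h^*(\ell_\nu)\ge-4\eta.\label{goal2}
\end{gather}
For $(MP)_{r,\bar T}$ the last two inequalities are omitted.

This suffices. Indeed, take a sequence $(\sigma_i)$ that is dense in $\mathcal S$ for the $L^1$ norm. For each $l$, apply the claim with $\eta=1/l$. It holds for $\nu\ge\nu_l$, where $\nu_l$ may be taken strictly increasing. Use the resulting vectors for $\nu_l\le\nu<\nu_{l+1}$, and any unit vector of $\K$ for $\nu<\nu_1$. Since $Q_\ell$ is Lipschitz on $L^1$, uniformly for $|\ell|\le1$, (\ref{goal1}) gives (\ref{soc}). The functions in (\ref{goal2}) are continuous in $\ell$, which gives the assertion on cluster points.

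\medskip

{\it Step 2. Truncation of the direction.} By Egorov's theorem, there are increasing measurable sets $E_N$, with $\sup E_N<\bar T$ and $|E_N|\to\bar T$, such that for each $N$:
\begin{itemize}
\item[(a)] $v,\sigma_1,\dots,\sigma_l$ are bounded on $E_N$;
\item[(b)] $\dist(\bar u+sv+s^2\sigma_i,U)=o(s^2)$ as $s\downarrow0$, uniformly on $E_N$;
\item[(c)] at $\bar u(t)$, the second-order Taylor expansion of $f(t,\bar x(t),\cdot)$ and the first-order one of $\nabla_xf(t,\bar x(t),\cdot)$ hold uniformly for $t\in E_N$;
\item[(d)] $U$ contains a ball of fixed radius about $\bar u(t)$ for all $t\in E_N\cap G$.
\end{itemize}
For $(W,w)\in\mathcal W$, write $w=\vartheta_wv$ off $G$, with $\vartheta_w=0$ where $v=0$. Let $\mathcal W_N$ consist of the pairs for which $w$ vanishes off $E_N$ and both $w$ and $\vartheta_w$ are bounded. The union of these spaces is dense in $\mathcal W$. As $\mathcal N$ is finite-dimensional, $\mathbf L\mathcal W_{N_0}=\mathcal N$ for some $N_0$. Choose a linear right inverse $\mathbf J:\mathcal N\to\mathcal W_{N_0}$ of $\mathbf L$. If $(W,w)=\mathbf Jy$, then $|W|+\|w\|_\infty+\|\vartheta_w\|_\infty=O(|y|)$.

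For $N\ge N_0$, put
\[
(V^N,v^N)=(X(0),1_{E_N}v)+\mathbf J\mathbf L\big(0,(1-1_{E_N})v\big)\in\mathcal W_N .
\]
Then
\begin{equation}\label{same}
\mathbf L(V^N,v^N)=\mathbf L(X(0),v).
\end{equation}
On $E_N\setminus G$ write $v^N=\theta^Nv$, with $\theta^N=1$ where $v=0$. Set $\theta^N=1$ on $E_N\cap G$ and $\theta^N=0$ off $E_N$, and let $\sigma_i^N=(\theta^N)^2\sigma_i$. As $N\to\infty$, we have $\|\theta^N-1_{E_N}\|_\infty\to0$, $V^N\to X(0)$, $v^N\to v$ in $L^2$, and $\sigma_i^N\to\sigma_i$ in $L^1$. The solution $X^N$ of (\ref{lin}) corresponding to $(V^N,v^N)$ tends to $X$ uniformly.

Let $Q^N$ and $\Theta_\nu^N$ be formed from $(v^N,X^N)$ and the original terminal variation. Since $|T_\nu-\bar T|/\e_\nu$ is bounded, we can fix $N$ so that $\theta^N\ge1/2$ on $E_N$ and
\begin{equation}\label{close}
|Q^N_\ell(\sigma_i^N)-Q_\ell(\sigma_i)|+|\Theta^N_\nu(\ell)-\Theta_\nu(\ell)|\le\eta\quad\text{for all }\nu,\ i\le l,\ |\ell|\le1 .
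\end{equation}
From now on $\nu$ is large, and we write $\e,\delta,\kappa,\lambda$ without the index. All remainders are uniform in $\ell\in\mathbb B$ and $i\le l$.

\medskip

{\it Step 3. Variation of the initial point and of the control.} For $\ell\in\mathbb B$, put
\[
(W^\ell,w^\ell)=\mathbf J\Big(\frac{\Pi\ell}{\max\{|\Pi\ell|,\e\}}\Big),\qquad V_\nu^\ell=\e(V^N+\kappa W^\ell).
\]
The pair $(W^\ell,w^\ell)$ is uniformly bounded and continuous in $\ell$, and
\begin{equation}\label{pen}
\ell^\top\mathbf L(W^\ell,w^\ell)\ge|\Pi\ell|-\e .
\end{equation}
Let $\mathcal U_\nu$ be the set of measurable $u:[0,\bar T]\to U$ that equal $\bar u$ on $(\bar T-\sqrt\e,\bar T]$ and whose exceptional set
\[
D(u)=\big\{t\ \big|\ |u(t)-\bar u(t)-\e v^N(t)|>\e\sqrt\kappa\,1_{E_N}(t)\big\}
\]
has measure at most $\delta$. Every sequence $u_\nu\in\mathcal U_\nu$ tends to $\bar u$ in measure and satisfies (\ref{weak}) with $v^N$, even strongly in $L^1$. Indeed, the convergence is uniform off $D(u_\nu)$ by (c), while $D(u_\nu)$ contributes $O(\delta/\e)$.

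We claim that $\mathcal U_\nu\neq\emptyset$ and, for each $i\le l$,
\begin{multline}\label{sup}
\sup_{u\in\mathcal U_\nu}\int_0^{\bar T}\Delta H^\ell(t,u)\,dt\ge\e\int_0^{\bar T}\nabla_uH\{t;\ell\}(v^N+\kappa w^\ell)\,dt\\
+\frac{\e^2}2\Big(\int_0^{\bar T}\big(2\nabla_uH\{t;\ell\}(\sigma_i^N)+\nabla_u^2H\{t;\ell\}(v^N,v^N)\big)dt+\mathcal D_\nu(\ell)-o(1)\Big).
\end{multline}
On $E_N\setminus G$ we have $\e(v^N+\kappa w^\ell)=sv$ with $s=\e(\theta^N+O(\kappa))>0$, and $s^2\sigma_i=\e^2\sigma_i^N+o(\e^2)$. Using (b) there and (d) on $E_N\cap G$, we find a $U$-valued control $u^0$, equal to $\bar u$ off $E_N$, with
\[
u^0=\bar u+\e(v^N+\kappa w^\ell)+\e^2\sigma_i^N+o(\e^2)\quad\text{uniformly on }E_N .
\]
By (\ref{scales}), $D(u^0)$ is null. By (c), $\int\Delta H^\ell(t,u^0)\,dt$ equals the right-hand side of (\ref{sup}) without the term $\mathcal D_\nu$. Next, choose a set $E\subset[0,\bar T-\sqrt\e\,]$ with $|E|\le\delta$, and a control $\hat u$, such that
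\[
\int_E\Delta H^\ell(t,\hat u)\,dt\ge\frac{\e^2}2\mathcal D_\nu(\ell)-\e^3 .
\]
Replacing $u^0$ by $\hat u$ on $E$ gives an element of $\mathcal U_\nu$. The discarded integral $\int_E\Delta H^\ell(t,u^0)\,dt$ is $O(\e\delta)=o(\e^2)$. This proves (\ref{sup}).

We now select nearly maximizing controls continuously in $\ell$, for fixed $\nu$. Write $\Delta H^\ell(t,u(t))=\ell^\top g_u(t)$, where $g_u$ is bounded independently of $u$. Choose finitely many $u^1,\dots,u^P\in\mathcal U_\nu$ whose vectors $\bar g_a=\int_0^{\bar T}g_{u^a}dt$ form an $\e^3$-net of $\{\int_0^{\bar T}g_u\,dt\mid u\in\mathcal U_\nu\}$. Let $\chi_a(\ell)$ be the weights with sum one that are proportional to
\[
\big(\ell^\top\bar g_a-\max_{a'}\ell^\top\bar g_{a'}+\e^3\big)^+ .
\]
They are continuous in $\ell$. Take the sets (\ref{lyap}) for the functions $g_{u^a}$ and $1_{D(u^a)}$, and define
\[
u_\nu^\ell=u^a\quad\text{on }A_{\chi_1(\ell)+\dots+\chi_a(\ell)}\setminus A_{\chi_1(\ell)+\dots+\chi_{a-1}(\ell)} .
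\]
Then $|D(u_\nu^\ell)|=\sum_a\chi_a(\ell)|D(u^a)|\le\delta$, so $u_\nu^\ell\in\mathcal U_\nu$. The integral $\int\Delta H^\ell(t,u_\nu^\ell)\,dt=\sum_a\chi_a(\ell)\ell^\top\bar g_a$ is within $2\e^3$ of the supremum in (\ref{sup}). Finally, $|\{u_\nu^\ell\ne u_\nu^{\ell'}\}|\to0$ as $\ell'\to\ell$.

Let $\mathcal P_\nu^\ell$ be the process with initial point $\exp_{\bar x(0)}V_\nu^\ell$ and terminal time $T_\nu$, whose control is $u_\nu^\ell$ up to $T_\nu\wedge\bar T$ and $\omega_\nu$ afterwards.

\medskip

{\it Step 4. Correction of the terminal time.} For $(MP)_{r,\bar T}$, put $\varsigma\equiv0$ and leave $\mathcal P_\nu^\ell$ unchanged. For $(MP)_r$, put
\[
\varsigma(\ell)=(h_*(\ell)-3\eta)^+-(-h^*(\ell)-3\eta)^+ .
\]
At most one of the two terms is nonzero, because $h_*\le h^*$. We shall move the terminal time to $T_\nu+\delta\varsigma(\ell)$.

The set $\mathbb B^+=\{\ell\in\mathbb B\mid h_*(\ell)\ge3\eta\}$ is compact. For $\ell^0\in\mathbb B^+$ there is a control $\omega$ with $\hat H^{\ell^0}(t,\omega(t))\ge2\eta$ for a.e.\ $t$ near $\bar T$, on the side or sides used to define $h_*$. At the same times, $\hat H^\ell(t,\omega(t))\ge\eta$ for all $\ell$ in a neighborhood of $\ell^0$. Cover $\mathbb B^+$ by finitely many such neighborhoods, with controls $\omega^a$, and take a subordinate partition of unity $(\chi_a')$. If $\varsigma(\ell)>0$, prolong $\mathcal P_\nu^\ell$ by using the controls $\omega^a(t)$ in turn, for the durations $\delta\varsigma(\ell)\chi_a'(\ell)$.

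Similarly, by compactness, there is a neighborhood of $\bar T$, on the side or sides used to define $h^*$, in which $\hat h^\ell\le-\eta$ a.e.\ for all $\ell\in\mathbb B$ with $h^*(\ell)\le-3\eta$. If $\varsigma(\ell)<0$, stop $\mathcal P_\nu^\ell$ at time $T_\nu+\delta\varsigma(\ell)$.

For a forward variation the added interval lies to the right of $\bar T$. For a backward variation the removed interval lies to its left. Thus the above bounds apply in every case. On the added or removed interval, $x(0)$ and $x(t)$ are within $O(\e)$ of $\bar x(0)$ and $\bar x(\bar T)$, so
\[
\frac d{dt}\mathcal L_\ell(x(0),x(t))=\hat H^\ell(t,u(t))+O(\e).
\]
Hence the correction increases $\mathcal L_\ell$ by at least $\frac12\eta\delta|\varsigma(\ell)|$.

\medskip

{\it Step 5. The fixed point.} Let $z_\nu(\ell)$ be the value of $\Phi-\bar\Phi$ on the corrected process. By Gronwall's inequality, these processes exist and converge to $(\bar u,\bar x,\bar T)$, uniformly in $\ell\in\mathbb B$. For large $\nu$ they satisfy the inactive constraints and lie in the neighborhood of optimality. If $z_\nu(\ell)+s\mathbf e\in C$ for some $s>0$, the process would be admissible and would improve every objective. This is impossible.

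For fixed $\nu$, the initial point and the terminal time are continuous in $\ell$, and the controls for nearby $\ell$ differ on a set of small measure. Thus $z_\nu$ is continuous. Lemma \ref{fix} gives unit vectors $\ell_\nu'\in\mathbb B$ with $\ell_\nu'^\top z_\nu(\ell_\nu')\le0$.

Define
\[
\Xi_\nu(\ell)=\frac{\e^2}2\Big(\max_{i\le l}Q_\ell(\sigma_i)+\Theta_\nu(\ell)+\mathcal D_\nu(\ell)\Big)-\e\,p^\ell(\bar T)(Z).
\]
Apply Lemma \ref{exp}, for the direction $(v^N,X^N)$, to the processes $\mathcal P_\nu^{\ell_\nu'}$. Estimate the integral in (\ref{expand}) by (\ref{sup}). By (\ref{dual}), (\ref{same}), (\ref{pen}) and (\ref{lc}), the first-order terms add up to at least
\[
\e\,\ell^\top c-\e\,p^\ell(\bar T)(Z)+\e\kappa|\Pi\ell|-\e^2\kappa,\qquad\ell=\ell_\nu' .
\]
Use (\ref{close}) for the second-order terms, and add the gain from Step 4. For large $\nu$ we obtain
\begin{equation}\label{key}
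\e\,\ell_\nu'^\top c+\e\kappa|\Pi\ell_\nu'|+\tfrac12\eta\delta|\varsigma(\ell_\nu')|+\Xi_\nu(\ell_\nu')\le\eta\e^2 .
\end{equation}

\medskip

{\it Step 6. Projection onto $\K$.} By (\ref{Th2}) and (\ref{scales}), $\Xi_\nu$ is Lipschitz with constant $O(\delta)$, and
\begin{equation}\label{low}
\Xi_\nu(\ell)\ge\frac{\e^2}2\mathcal D_\nu(\ell)-O(\lambda)\ge-O(\lambda),\qquad|\ell|\le1 .
\end{equation}
Put $d_\nu=\dist(\ell_\nu',\K)$. Since $\ell_\nu'^\top c\ge0$, (\ref{K2}) and Hoffman's bound give a constant $c_0>0$ with $\ell_\nu'^\top c+|\Pi\ell_\nu'|\ge c_0d_\nu$. As $\kappa\le1$, (\ref{key}) yields
\[
c_0\e\kappa\,d_\nu+\tfrac12\eta\delta|\varsigma(\ell_\nu')|+\Xi_\nu(\ell_\nu')\le\eta\e^2 .
\]
By (\ref{low}) and (\ref{scales}), $d_\nu\to0$ and $\varsigma(\ell_\nu')\to0$. Normalizing the point of $\K$ nearest to $\ell_\nu'$, we get a unit vector $\ell_\nu\in\K$ with $|\ell_\nu-\ell_\nu'|\le2d_\nu$. Since $\delta=o(\e\kappa)$, for large $\nu$ we have
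\[
\Xi_\nu(\ell_\nu)\le\Xi_\nu(\ell_\nu')+O(\delta)d_\nu\le\Xi_\nu(\ell_\nu')+c_0\e\kappa\,d_\nu\le\eta\e^2 .
\]
By (\ref{K2}), this is (\ref{goal1}).

The bounds on $h_*$ and $h^*$ in (\ref{goal2}) follow from $\varsigma(\ell_\nu)\to0$. Finally, taking for $E$ a set of measure $\delta$ on which $e^{\ell_\nu}$ is largest, and using (\ref{low}), we find
\[
\frac\delta{\bar T}\int_0^{\bar T-\sqrt\e}e^{\ell_\nu}dt\le\frac{\e^2}2\mathcal D_\nu(\ell_\nu)=O(\lambda)=o(\delta).
\]
The functions $e^{\ell_\nu}$ are uniformly bounded, so $\int_0^{\bar T}e^{\ell_\nu}dt\to0$. This proves (\ref{goal2}) and the theorem. $\Box$

\subsection{Proof of Theorem \ref{one}}

Let $(\ell_\nu)$ be given by Theorem \ref{main}. In case (ii) this sequence is constant, and the assertion follows from $\mathcal D_\nu\ge0$.

In case (i), note first that (\ref{rate}) gives $\lambda_\nu=O(\e_\nu^2)$. By (\ref{K2}) and (\ref{Th2}), $\Theta_\nu(\ell')$ is then bounded for each $\ell'\in\K$.

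Now assume only the lower bounds. The cone $\K$ has finitely many generators, and each of its elements is a nonnegative combination of linearly independent ones. Since $\Theta_\nu$ is linear, there is $c_1>0$ with $\Theta_\nu(\ell')\ge-c_1|\ell'|$ for all $\nu$ and all $\ell'\in\K$. Pass to a subsequence with $\ell_\nu\to\ell$, and fix $\theta\in(0,1)$. As $\K$ is defined by linear equations and by signs of coordinates, $\ell_\nu-\theta\ell\in\K$ for large $\nu$. Hence
\[
\theta\,\Theta_\nu(\ell)\le\Theta_\nu(\ell_\nu)+c_1|\ell_\nu-\theta\ell| .
\]
By (\ref{soc}), $\theta\liminf\Theta_\nu(\ell)\le-Q_\ell(\sigma)+c_1(1-\theta)$ for every $\sigma\in\mathcal S$. Letting $\theta\uparrow1$ gives (\ref{soc1}). $\Box$

\subsection{Proof of Theorem \ref{suff}}

Since $\bar u$ is interior, $0\in\mathcal S$ and $\K\subset\K_0$ for every singular direction. Thus (i) follows from Theorem \ref{main}.

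Suppose that (ii) fails. Then there are admissible processes $(u_\nu,x_\nu,T_\nu)$ that violate its conclusion for $\beta=1/\nu$. Let $\e_\nu^2$ be the bracket on the right of (\ref{growth}); it is necessarily positive. Fix a unit vector $\ell\in\K_0$. In the coordinates of Proposition \ref{fermi},
\[
\frac d{dt}p^\ell(y_\nu)=\Delta H^\ell(t,u_\nu)+O(|y_\nu|)\quad\text{on }[0,T_\nu\wedge\bar T].
\]
Since $y_\nu\to0$ uniformly, integration and (\ref{leg}) show that $\e_\nu\to0$.

After passing to a subsequence, $T_\nu-\bar T$ has one sign. If $T_\nu<\bar T$, extend $u_\nu$ by $\bar u$. Let $\omega_\nu$ be the restriction of $u_\nu$ to the interval between $\bar T$ and $T_\nu$. Along a further subsequence, $(\e_\nu,T_\nu,\omega_\nu)$ is a terminal variation, $\e_\nu^{-1}\exp_{\bar x(0)}^{-1}x_\nu(0)$ tends to a vector $X(0)$, and $v_\nu=(u_\nu-\bar u)/\e_\nu$ converges weakly in $L^2(0,\bar T)$ to some $v$. These data define a direction.

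As $U$ is convex, the mean value formula writes $b_\nu$ and $B_\nu$ in (\ref{weak}) as linear maps applied to $v_\nu$. These maps are uniformly bounded and converge in measure to $\nabla_uf[t]$ and $\nabla_u\nabla_xf[t]$. Hence (\ref{weak}) holds, and Lemma \ref{exp} applies. By the choice of the processes, $\dist(z_\nu,C)=o(\e_\nu^2)$. Thus $c\in C$, and the direction is singular. Moreover, for any unit vectors $\ell_\nu\in\K_0$, (\ref{expand}) gives
\begin{equation}\label{contra}
\liminf_{\nu\to\infty}\big\{J_\nu+Q^0_{\ell_\nu}+\Theta_\nu(\ell_\nu)\big\}\ge0,\qquad J_\nu=\frac2{\e_\nu^2}\int_0^{\bar T}\Delta H^{\ell_\nu}(t,u_\nu)\,dt .
\end{equation}

{\it Case 1: $(X(0),v,\tau)\ne0$.} Let $\ell_\nu$ attain the minimum in the definition of $\Omega$. We may assume that $\ell_\nu\to\ell$. Since $\nabla_uH\{t;\ell_\nu\}=0$, Taylor's formula gives
\[
2\e_\nu^{-2}\Delta H^{\ell_\nu}(t,u_\nu)=S_\nu(t)(v_\nu,v_\nu),
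\]
where $S_\nu\to S=\nabla_u^2H\{\cdot\,;\ell\}$ in measure. Choose sets $E_\nu$ with $|E_\nu|\to\bar T$ and $\sup_{E_\nu}|S_\nu-S|\to0$. The integrand of $J_\nu$ is nonpositive, so
\[
J_\nu\le\int_0^{\bar T}S(1_{E_\nu}v_\nu,1_{E_\nu}v_\nu)\,dt+o(1).
\]
By (\ref{leg}), $S\le0$. Since $1_{E_\nu}v_\nu\rightharpoonup v$, weak upper semicontinuity gives $\limsup J_\nu\le\int S(v,v)\,dt$. Now (\ref{contra}) implies $\Omega\ge0$, a contradiction.

{\it Case 2: $(X(0),v,\tau)=0$.} Here $X=0$, $Z=0$, $Q^0=0$ and $\|v_\nu\|_{L^2}\to1$. By (\ref{leg}), $\limsup J_\nu\le-2\alpha$. The part of (\ref{Theta}) containing $\nabla_x\hat H$ tends to zero. Since the vectors $\ell_\nu$ in (\ref{contra}) are arbitrary, for large $\nu$ we have
\begin{equation}\label{pos}
\int_{\bar T}^{T_\nu}\hat H^\ell(t,\omega_\nu)\,dt\ge\frac\alpha2\e_\nu^2\quad\text{for all unit vectors }\ell\in\K_0 .
\end{equation}
In particular $\e_\nu'=|T_\nu-\bar T|$ is positive, and $\e_\nu'=o(\e_\nu)$. Along a subsequence, $(\e_\nu',T_\nu,\omega_\nu)$ is a terminal variation, with $|\tau'|=1$ and with some limit vector $Z'$. By (\ref{pos}), $\ell^\top\nabla_2\Phi(Z')\ge0$ for all $\ell\in\K_0$.

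As $G$ has full measure, $\mathcal W$ is the whole space $T_{\bar x(0)}M\times L^2(0,\bar T;\R^m)$. By (\ref{dual}), $\K_0=C^*\cap\mathcal N^\perp$, which is the dual of the polyhedral cone $C+\mathcal N$. Farkas' lemma gives $\nabla_2\Phi(Z')\in C+\mathcal N$. The new terminal variation can therefore be completed to a singular direction. For that direction, (\ref{pos}) and $\e_\nu/\e_\nu'\to\infty$ give $\Omega=+\infty$. This contradiction completes the proof. $\Box$

\section{Appendix}\label{s4}

The following standard computation produces the curvature term found in \cite{CDZ,D,DZ}. We use the parallel frame of Section \ref{s3}.

\begin{proposition}\label{fermi}
Assume $(A)$. There is $r_0>0$ such that, for $t\in[0,\bar T]$ and $|y|<r_0$, the substitution $x=\exp_{\bar x(t)}y$ turns (\ref{state}) into $\dot y=F(t,y,u)$. The map $F$ is measurable in $t$ and $C^2$ in $(y,u)$, and $F$, $F_y$, $F_{yy}$ are bounded for $u\in U$. Moreover,
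\begin{gather}
F(t,0,u)=f(t,\bar x(t),u)-f[t],\qquad F_y(t,0,u)=\nabla_xf(t,\bar x(t),u),\label{F1}\\
p^\ell(t)\big(F_{yy}(t,0,\bar u(t))(y,y)\big)=\nabla_x^2H\{t;\ell\}(y,y)-R(\tilde p^\ell(t),y,f[t],y).\label{F2}
\end{gather}
\end{proposition}

{\it Proof.} Take $r_0$ smaller than the injectivity radius on the compact set $\bar x([0,\bar T])$. If $x(t)=\exp_{\bar x(t)}y(t)$, then $\dot x(t)=J(1)$, where $J$ is the Jacobi field along $s\mapsto\exp_{\bar x(t)}(sy(t))$ with $J(0)=f[t]$ and $J'(0)=\dot y(t)$. Let $L_y$ be parallel translation along this geodesic. The Jacobi equation gives $L_y^{-1}J(1)=\mathcal A(y)f[t]+\mathcal B(y)\dot y$, where the linear maps $\mathcal A$ and $\mathcal B$ depend smoothly on $(\bar x(t),y)\in TM$ and
\[
\mathcal A(y)w=w-\tfrac12R(w,y)y+O(|y|^3|w|),\qquad\mathcal B(y)=I+O(|y|^2).
\]
After decreasing $r_0$ if necessary, we obtain
\[
F(t,y,u)=\mathcal B(y)^{-1}\big(L_y^{-1}f(t,\exp_{\bar x(t)}y,u)-\mathcal A(y)f[t]\big).
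\]
This formula gives the regularity and the bounds. With $f$ and its derivatives evaluated at $(t,\bar x(t),u)$,
\[
L_y^{-1}f(t,\exp_{\bar x(t)}y,u)=f+\nabla_xf\,y+\tfrac12\nabla_x^2f(y,y)+o(|y|^2),
\]
which proves (\ref{F1}). For $u=\bar u(t)$, the bracket in the formula for $F$ is $O(|y|)$, so $\mathcal B^{-1}$ does not affect the quadratic terms. Thus
\[
F_{yy}(t,0,\bar u(t))(y,y)=\nabla_x^2f[t](y,y)+R(f[t],y)y .
\]
The symmetry $R(f,y,y,\tilde p)=-R(\tilde p,y,f,y)$ now gives (\ref{F2}). $\Box$

\end{document}
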